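\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\C{{\mathbb C}}
\newcommand\N{{\mathbb N}}
\newcommand\Z{{\mathbb Z}}
\newcommand\cN{{\mathcal N}}
\newcommand\PE{{\rm \Psi E}}
\newcommand\fin{{\rm fin}}
\newcommand\spec{{\rm spec}}
\newcommand\ri{{\rm i}}
\newcommand\eps{\varepsilon}
\newcommand\im{{\rm Im}\,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf The Cost of a Boundary for Random Jacobi Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\footnotesize
{\sc Abstract.}
Consider tridiagonal matrices whose three diagonals take values in compact sets $U,V,W\subset\C$. Let $A$ be a bi-infinite and $A_+$ a semi-infinite pseudoergodic matrix of this kind, and suppose that $A_+$ is invertible. We ask by how much a truncation can enlarge the inverse. We prove that every finite or semi-infinite matrix $J$ over $U,V,W$ satisfies $\|J^{-1}\|_p\le4\|A^{-1}\|_p$ for all $p\in[1,\infty]$. If the entries allowed on one off-diagonal are all at least as large in modulus as those allowed on the other, the constant drops to $2$, which is optimal for $p=1,\infty$. With four diagonals there is no absolute constant, even for Toeplitz matrices. Chandler-Wilde and Lindner showed that the constant is $1$ for $p=2$ and left open whether this is so for other $p$. We show that it is so for no other $p$. Moreover, for each $p\ne2$ there are Hatano--Nelson operators with a two-valued potential for which $\|A_+^{-1}\|_p$ is not almost surely constant, and others for which, at some level, the $\ell^p$-pseudospectra of the finite sections almost surely fail to converge.
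\end{quote}

\section{Introduction and Main Results}

Let $U,V,W\subset\C$ be nonempty and compact. A {\sl Jacobi matrix over $(U,V,W)$} acts by
\[
(Jx)_i\ =\ u_ix_{i-1}+v_ix_i+w_ix_{i+1},\qquad u_i\in U,\quad v_i\in V,\quad w_i\in W.
\]
The index $i$ runs through $\Z$, $\N=\{1,2,\dots\}$ or $\{1,\dots,n\}$, and terms outside this range are omitted. The three resulting classes are denoted by $M$, $M_+$ and $M_\fin$. An infinite Jacobi matrix is {\sl pseudoergodic} \cite{Davies} if every element of $M_\fin$ is a limit of its consecutive principal submatrices. This happens almost surely if the entries are independent and each diagonal is identically distributed, with supports $U$, $V$ and $W$. We write $\PE\subset M$ and $\PE_+\subset M_+$ for the pseudoergodic matrices.

Chandler-Wilde and Lindner \cite{CWL} proved that invertibility of one matrix in $\PE_+$ forces all Jacobi matrices over $(U,V,W)$ to have uniformly bounded inverses. On $\ell^2$, the best bound is the norm of the inverse of any $A\in\PE$, so a boundary costs nothing. On $\ell^p$ with $p\neq2$, their bound is in general a supremum over $M_+$, which is shown to be finite but is not estimated. We therefore ask:
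\begin{quote}
{\sl Can a boundary enlarge the inverse by an arbitrarily large factor, or is there a limit that is independent of $U$, $V$, $W$ and $p$?}
\end{quote}

{\bf Related work.} For classical Toeplitz operators, the $\ell^p$-norms of the inverses of the finite sections converge, and so do their pseudospectra \cite{BGS,BG}. A banded Toeplitz operator whose inverse has different norms on a pair of dual spaces appears in \cite[Example 6.6]{BG}. As observed in \cite{CWL}, that example is not tridiagonal. For band-dominated operators, the upper limit of the norms of the inverses of the finite sections can be expressed through semi-infinite operators \cite{HLS}. It is these semi-infinite terms that we estimate.

That a boundary costs nothing for any $p$ was shown for the Feinberg--Zee matrix in \cite{CCL}, and more generally when $U=W$ or $0\in U\cup W$ in \cite[Proposition 4.7]{CWL}. These are the closest results known to us. The recent inclusion theorems of \cite{CCL24,CLS} go in the other direction: they enclose the pseudospectra of an infinite matrix by means of its finite pieces.

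{\bf Notations and known facts.} Throughout, $p,q\in[1,\infty]$ satisfy $p^{-1}+q^{-1}=1$, and $\|\cdot\|_p$ is the $\ell^p$-norm or the induced operator norm. Invertibility of a Jacobi matrix does not depend on $p$. We put $u_*:=\min_U|u|$ and $u^*:=\max_U|u|$, and define $w_*$ and $w^*$ likewise.

We call $(U,V,W)$ {\sl admissible} if some matrix in $\PE_+$ is invertible. By \cite[Proposition 2.1, Theorems 3.1 and 3.3]{CWL}, all matrices in $M\cup M_+\cup M_\fin$ are then invertible. Put
\[
\cN_p:=\sup_{J\in M}\|J^{-1}\|_p,\qquad
\cN_{+,p}:=\sup_{J\in M_+}\|J^{-1}\|_p,\qquad
\cN_{\fin,p}:=\sup_{J\in M_\fin}\|J^{-1}\|_p .
\]
By \cite[Theorem 3.1, Corollary 4.2, Propositions 4.3, 4.4, 4.6 and 4.10]{CWL}, these numbers are finite for an admissible triple, and for all $A\in\PE$ and $A_+\in\PE_+$,
\begin{gather}
\|A^{-1}\|_p\ =\ \cN_p\ =\ \cN_q\ \le\ \|A_+^{-1}\|_p\ \le\ \cN_{+,p},\label{eq:known1}\\
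\min(\cN_{+,p},\cN_{+,q})=\cN_p,\qquad \max(\cN_{+,p},\cN_{+,q})=\cN_{\fin,p}.\label{eq:known2}
\end{gather}
The exponent $p$ is {\sl favourable} for the triple if $\cN_{+,p}=\cN_p$. Transposition shows that $(W,V,U)$ is admissible together with $(U,V,W)$, that both triples have the same $\cN_p$, and that
\begin{equation}\label{eq:transp}
\cN_{+,p}(U,V,W)\ =\ \cN_{+,q}(W,V,U).
\end{equation}

{\bf Main results.} In Section \ref{sec:bound} we answer the question above. For every admissible triple and every $p$,
\[
\cN_p\ \le\ \cN_{+,p}\ \le\ \cN_{\fin,p}\ \le\ 4\,\cN_p .
\]
If $w^*\le u_*$ or $u^*\le w_*$, which covers every model with constant off-diagonals, then $4$ can be replaced by $2$, and this is optimal for $p=1,\infty$. For general triples the best absolute constant thus lies in $[2,4]$. We do not determine it.

After Proposition 4.6 of \cite{CWL}, two questions are left open: whether every $p$ is always favourable, and whether $\|A_+^{-1}\|_p$ is always the same for all $A_+\in\PE_+$. We answer both in the negative, for every $p\ne2$. In Section \ref{sec:unfav} we construct, for $1\le p<2$, triples for which $\cN_{+,p}/\cN_p$ exceeds any given number below $\sqrt2\,p^{-1/p}$, a quantity greater than $1$. Transposition covers $p>2$. In Section \ref{sec:pseudo} we show that, for these triples, $\|A_+^{-1}\|_p$ depends on the sample and the $\ell^q$-norms of the inverses of the finite sections do not converge. In terms of pseudospectra, the absolute bound confines all these effects to a change of level from $\eps$ to $4\eps$.

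{\bf Main techniques.} We borrow from \cite{CCL,CWL} the idea of glueing a semi-infinite matrix $A_+$ to a reflected one. On the right half-line, the inverse of the glued matrix differs from $A_+^{-1}$ by a rank one matrix, and the left half affects only the scalar in front of it. The new step is an alternative. If this scalar varies substantially with the left half, two glued matrices suffice to eliminate the rank one term. If it does not, the decaying solutions have exponential envelopes with an absolute constant, and the classical method of images cancels the term. The counterexamples combine the imaginary gauge field of Hatano and Nelson \cite{HN} with the familiar idea of a resonator critically coupled to a waveguide.

\section{An Absolute Bound on the Inverses}\label{sec:bound}

\begin{theorem}\label{thm:main}
Let $(U,V,W)$ be admissible and $p\in[1,\infty]$.

{\bf a)} It holds that $\cN_{+,p}\le\cN_{\fin,p}\le4\,\cN_p$.

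{\bf b)} If $w^*\le u_*$ then $\cN_{+,p}\le2^{1/p}\cN_p$. If $u^*\le w_*$ then $\cN_{+,p}\le 2^{1/q}\cN_p$. In both cases $\cN_{\fin,p}\le2^{\max(1/p,1/q)}\cN_p$.
\end{theorem}

We prepare the proof with three lemmas, in which the triple is assumed admissible. By a {\sl ray} we mean a Jacobi matrix $\omega=(\omega_{ij})_{i,j\ge0}$ over $(U,V,W)$ whose entry $\omega_{00}$ is left unspecified. Let $A_\omega:=(\omega_{ij})_{i,j\ge1}\in M_+$, and let $\sigma^k\omega:=(\omega_{i+k,j+k})_{i,j\ge0}$ be the shifted ray. With $u_1=\omega_{10}$ and $w_0=\omega_{01}$, define summable sequences $\psi=\psi^\omega$ and $\phi=\phi^\omega$ by
\[
\psi_0=\phi_0=1,\qquad (\psi_i)_{i\ge1}=-u_1A_\omega^{-1}e_1,\qquad (\phi_i)_{i\ge1}=-w_0(A_\omega^\top)^{-1}e_1 .
\]
Since $A_\omega$ is invertible on $\ell^\infty$, every bounded $x=(x_i)_{i\ge0}$ with $(\omega x)_i=0$ for $i\ge1$ equals $x_0\psi$. The same holds for $\omega^\top$ and $\phi$. In particular,
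\begin{equation}\label{eq:cocycle}
\psi^\omega_{k+j}=\psi_k^\omega\,\psi_j^{\sigma^k\omega},\qquad
\phi^\omega_{k+j}=\phi_k^\omega\,\phi_j^{\sigma^k\omega}.
\end{equation}
Put
\[
z(\omega)\ :=\ w_0u_1(A_\omega^{-1})_{11}\ =\ -w_0\psi_1\ =\ -u_1\phi_1,
\]
and let $Z$ be the set of all these numbers.

Given rays $\omega,\omega'$ and $v\in V$, define $B(\omega',v,\omega)=(b_{ij})\in M$ by $b_{00}=v$ and
\[
b_{ij}=\omega_{ij},\qquad b_{-j,-i}=\omega'_{ij}\qquad\text{for } i,j\ge0,\ (i,j)\ne(0,0).
\]
Every element of $M$ has this form. Primed quantities will refer to $\omega'$.

\begin{lemma}\label{lem:glue}
Let $G=B(\omega',v,\omega)^{-1}$. Then $v-z(\omega)-z(\omega')\ne0$, and its reciprocal $\gamma$ satisfies
\begin{align}
G_{0j}&=\gamma\phi_j, & G_{-j,0}&=\gamma\phi_j' &&(j\ge0),\label{eq:G0}\\
G_{ij}&=(A_\omega^{-1})_{ij}+\gamma\psi_i\phi_j, & G_{i,-j}&=\gamma\psi_i\psi'_j &&(i,j\ge1).\label{eq:G}
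\end{align}
\end{lemma}
\begin{proof}
Column $0$ of $G$ is bounded and solves the homogeneous equation in all rows except row $0$. Hence $G_{j0}=G_{00}\psi_j$ and $G_{-j,0}=G_{00}\phi'_j$ for $j\ge0$. The equation in row $0$ now reads $G_{00}(v-z(\omega)-z(\omega'))=1$. The same argument for the transpose gives $G_{0j}=\gamma\phi_j$ and $G_{0,-j}=\gamma\psi_j'$.

For any $k\in\Z$, the restriction $x$ of column $k$ to $\N$ satisfies $A_\omega x=e_k|_\N-u_1G_{0k}e_1$. Thus $x=A_\omega^{-1}(e_k|_\N)+G_{0k}\,\psi|_\N$, which gives \eqref{eq:G}.
\end{proof}

\begin{lemma}\label{lem:images}
Let $\omega,\omega'$ be rays and $K\ge0$ with $|\phi_j|\le K|\psi'_j|$ for all $j\ge1$. Then
\[
\|A_\omega^{-1}\|_p\ \le\ \|(1,K)\|_p\ \cN_p .
\]
\end{lemma}
\begin{proof}
Write $\phi_j=d_j\psi_j'$ with $|d_j|\le K$, and take $G$ as in Lemma \ref{lem:glue} with any $v\in V$. Extend $f\in\ell^p(\N)$ to $\tilde f\in\ell^p(\Z)$ by $\tilde f_0:=0$ and $\tilde f_{-j}:=-d_jf_j$ for $j\ge1$. By \eqref{eq:G}, for $i\ge1$,
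\[
(G\tilde f)_i\ =\ (A_\omega^{-1}f)_i+\gamma\psi_i\sum_{j\ge1}(\phi_j-d_j\psi'_j)f_j\ =\ (A_\omega^{-1}f)_i .
\]
The claim follows from $\|G\|_p\le\cN_p$ and $\|\tilde f\|_p\le\|(1,K)\|_p\|f\|_p$.
\end{proof}

To find a suitable $\omega'$ we use the slowest decay rates of periodic rays,
\[
\rho_\psi:=\sup|\psi_n^\omega|^{1/n},\qquad \rho_\phi:=\sup|\phi_n^\omega|^{1/n}.
\]
The suprema run over all $n\ge1$ and all rays with $\sigma^n\omega=\omega$. Both are at most $1$, by \eqref{eq:cocycle}. Passing to $(W,V,U)$ interchanges them.

\begin{lemma}\label{lem:env}
{\bf a)} There is a ray $\omega'$ with $|\psi_j'|\ge\rho_\psi^{\,j}$ for all $j\ge1$.

{\bf b)} For every ray $\omega$ and every $n\ge1$ there are $v\in V$ and $z_1,z_2\in Z$ with
\[
|\phi_n^\omega|\ \le\ \rho_\phi^{\,n}\ \frac{|v-z_1-z(\omega)|}{|v-z_1-z_2|}.
\]
\end{lemma}
\begin{proof}
{\bf a)} We may assume $\rho_\psi>0$. Let $\sigma^n\omega=\omega$ and $r:=|\psi^\omega_n|^{1/n}>0$. By \eqref{eq:cocycle}, the sequence $r^{-i}|\psi_i^\omega|$ is $n$-periodic and has no zero. If its minimum is attained at $i=k$, then $|\psi_j^{\sigma^k\omega}|\ge r^j$ for all $j$.

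Choose a sequence of such shifted rays with $r\to\rho_\psi$. The corresponding sequences $\psi$ are bounded by $\max(1,u^*\cN_{+,\infty})$. Along a subsequence, the rays converge entrywise to a ray $\omega'$, and the $\psi$ converge pointwise to a bounded solution for $\omega'$ with value $1$ at $0$. This solution is $\psi'$, and it satisfies the required inequalities.

{\bf b)} Extend $\omega$ periodically to the left, that is, to the matrix $B\in M$ with $b_{i-n,j-n}=b_{ij}$ for all $i,j\le n$. Then $B=B(\omega',v,\omega)$ with $v=\omega_{nn}$ and $\sigma^n\omega'=\omega'$. Moving the origin to $n$ turns $B$ into $B(\omega',v,\sigma^n\omega)$, with the same $\omega'$ and $v$. We compute the entry $(0,n)$ of $B^{-1}$ from \eqref{eq:G0} in two ways, using row $0$ and using column $n$:
\[
\frac{\phi_n^\omega}{v-z(\omega')-z(\omega)}\ =\ (B^{-1})_{0n}\ =\ \frac{\phi_n'}{v-z(\omega')-z(\sigma^n\omega)}.
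\]
Since $|\phi'_n|\le\rho_\phi^{\,n}$, we can take $z_1=z(\omega')$ and $z_2=z(\sigma^n\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\bf a)} By \eqref{eq:known2}, it suffices to show $\cN_{+,p}\le4\cN_p$ for all $p$. By \eqref{eq:transp}, we may assume $\rho_\phi\le\rho_\psi$. Suppose that $\|A_\omega^{-1}\|_p>4\cN_p$ for some ray $\omega$. Put $z_0:=z(\omega)$ and $R:=(\psi_i\phi_j)_{i,j\ge1}$.

Let $v\in V$ and $z_1,z_2\in Z$ be arbitrary, and put $y_k:=v-z_0-z_k$ for $k=1,2$. By \eqref{eq:G}, the matrix $A_\omega^{-1}+y_k^{-1}R$ is a compression of the inverse of an element of $M$. Hence $\|y_kA_\omega^{-1}+R\|_p\le|y_k|\,\cN_p$. Subtracting the two matrices gives
\[
|z_1-z_2|\ \|A_\omega^{-1}\|_p\ \le\ (|y_1|+|y_2|)\,\cN_p\ \le\ (2|y_1|+|z_1-z_2|)\,\cN_p ,
\]
so that $|z_1-z_2|\le\frac23|v-z_0-z_1|$. This holds for every pair in $Z$, in particular for the pairs $(z_k,z_0)$. Therefore
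\[
|z_k-z_0|\ \le\ \tfrac23|y_k|,\qquad k=1,2.
\]
Now $v-z_1-z_2=y_1+(z_0-z_2)=y_2+(z_0-z_1)$. Using the first expression if $|y_1|\ge|y_2|$ and the second otherwise, we obtain
\[
|v-z_1-z_2|\ \ge\ \tfrac13|y_1|\ =\ \tfrac13|v-z_1-z_0| .
\]
By Lemma \ref{lem:env} b), $|\phi_n|\le3\rho_\phi^{\,n}\le3\rho_\psi^{\,n}$ for all $n\ge1$. So Lemma \ref{lem:images} applies with $K=3$ and the ray from Lemma \ref{lem:env} a). It yields $\|A_\omega^{-1}\|_p\le4\cN_p$, a contradiction.

{\bf b)} Let $w^*\le u_*$ and let $\omega$ be a ray. If $u_*=0$ then $W=\{0\}$ and $\phi_j=0$ for $j\ge1$. Otherwise put $d_j:=\prod_{i=1}^jw_{i-1}/u_i$, so that $d_0=1$ and $|d_j|\le1$. For $j\ge1$,
\[
w_{j-1}d_{j-1}\psi_{j-1}+v_jd_j\psi_j+u_{j+1}d_{j+1}\psi_{j+1}\ =\ d_j\,(\omega\psi)_j\ =\ 0,
\]
whence $\phi_j=d_j\psi_j$. In both cases Lemma \ref{lem:images} applies with $\omega'=\omega$ and $K=1$. The other assertions follow from \eqref{eq:transp} and \eqref{eq:known2}.
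\end{proof}

\begin{example}[the constant $2$]\label{ex:two}
Let $0<b<a<1$ and $U=\{-a\}$, $V=\{1-ab\}$, $W=\{b\}$, so that $w^*<u_*$. With $S_+$ the forward shift on $\ell^p(\N)$, the only element of $M_+$ is $(I+bS_+^\top)(I-aS_+)$. It is invertible, and the first column of its inverse is $(1,a,a^2,\dots)^\top$. Column $0$ of the bi-infinite inverse has the entries $a^j/(1+ab)$ at $j\ge0$ and $(-b)^j/(1+ab)$ at $-j\le0$. Consequently
\[
\cN_1=\frac{1-ab}{(1+ab)(1-a)(1-b)},\qquad
\frac{\cN_{+,1}}{\cN_1}\ \ge\ \frac{(1+ab)(1-b)}{1-ab}.
\]
The last expression tends to $2$ if first $a\to1$ and then $b\to1$. So the constant $2$ in Theorem \ref{thm:main} b) is optimal for $p=1$ and, by transposition, for $p=\infty$.
\end{example}

\begin{remark}[four diagonals]
Theorem \ref{thm:main} does not extend to wider bands. For large $L$ put $a=1-L^{-1}$ and $b=1-L^{-2}$. Let $T_+=(I+bS_+^\top)(I-aS_+)^2$. This is an invertible Toeplitz operator with four diagonals. Let $T$ be the Laurent operator with the same symbol $(1+bt^{-1})(1-at)^2$. Partial fractions give $\|T^{-1}\|_p=O(L^2)$.

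For $f=(1,-b,b^2,\dots)^\top$ we have $\|f\|_p=O(L^{2/p})$ and $T_+^{-1}f=(1-b^2)^{-1}(I-aS_+)^{-2}f$. Again by partial fractions, the $j$th entry of $(I-aS_+)^{-2}f$ is $ja^j/(a+b)+O(1)$. This is of exact order $L$ for $L\le j\le2L$. Hence $\|T_+^{-1}\|_p/\|T^{-1}\|_p\ge c\,L^{1-1/p}$ with some $c>0$, which is unbounded for $p>1$. For $p=1$, take transposes.
\end{remark}

\section{Unfavourable Exponents}\label{sec:unfav}

Example \ref{ex:two} shows that $p=1$ need not be favourable. We now treat all $p\ne2$. Put $p_0:=\min(p,q)$ and
\[
c_p\ :=\ \sqrt2\ p_0^{-1/p_0}.
\]
Since $t^{1/t}$ increases strictly on $[1,2]$, we have $c_p>1$ for $p\ne2$.

\begin{theorem}\label{thm:unfav}
Let $p\in[1,\infty]\setminus\{2\}$ and $1<c<c_p$. There is an admissible triple, in which $U$ and $W$ each consist of one positive number and $V$ of two complex numbers, with $\cN_{+,p}>c\,\cN_p$. In particular, $2$ is the only exponent that is favourable for all admissible triples.
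\end{theorem}

By \eqref{eq:transp} we may assume $1\le p<2$. Fix $\tau\in(0,1)$ and let $m$ be a large parameter. Put $\eta:=m^{-2}$, define $g>0$ by $2\sinh g=(1-\tau)\eta$, and take
\begin{equation}\label{eq:triple}
U=\{e^g\},\qquad V=\{m^{-1}-\ri\eta,\ m-\ri\eta\},\qquad W=\{e^{-g}\}.
\end{equation}
For a matrix $A$ over this triple, write $v_n=h_n-\ri\eta$. We call the site $n$ a {\sl barrier} if $h_n=m$ and {\sl free} if $h_n=m^{-1}$. Let $H$ be the real symmetric matrix with $(Hx)_n=x_{n-1}+h_nx_n+x_{n+1}$. If $(H-\ri\eta)y=e_j$, then $x_n=e^{g(n-j)}y_n$ solves $Ax=e_j$.

With the current $I_n(x):=\im(x_n\overline{x_{n+1}})$ we have, for $x\in\ell^2$,
\begin{gather}
\im\big((Hx)_n\overline{x_n}\big)\ =\ I_{n-1}(x)-I_n(x),\label{eq:current}\\
-\im\langle Ax,x\rangle\ =\ \eta\Big(\|x\|_2^2-(1-\tau)\sum_nI_n(x)\Big)\ \ge\ \tau\eta\|x\|_2^2 .\label{eq:diss}
\end{gather}
These relations hold on $\Z$ and, with $x_0=0$, on $\N$. By \eqref{eq:diss}, the triple is admissible and
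\begin{equation}\label{eq:N2}
\cN_2\ \le\ \tau^{-1}m^2 .
\end{equation}

The reason for the choice \eqref{eq:triple} is that, next to a boundary, a single site can resonate, whereas on $\Z$ one site can carry only about half of the energy of a resonance. All asymptotic notation below refers to $m\to\infty$. It is uniform in the matrix, but may depend on $p$, on $\tau$ and on the integer $r$ introduced in Section \ref{sec:bi}.

\subsection{A semi-infinite matrix}

\begin{lemma}\label{lem:lower}
For the triple \eqref{eq:triple},
$\ \cN_{+,p}\ge\big(2^{1/p-1}(p\tau)^{-1/p}-o(1)\big)\,m^{1+2/p}$.
\end{lemma}
\begin{proof}
Let $A_+\in M_+$ have its only barrier at site $2$, and let $y=(H-\ri\eta)^{-1}e_1\in\ell^2(\N)$. Then $y_n=y_2\zeta^{n-2}$ for $n\ge2$, where $|\zeta|<1$ and $\zeta+\zeta^{-1}=-m^{-1}+\ri\eta$. Taking imaginary parts shows that $\zeta\to-\ri$ and $\log|\zeta|\sim-\eta/2$. The first two equations give
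\[
y_2^{-1}\ =\ 1-(m^{-1}-\ri\eta)(m-\ri\eta+\zeta)\ =\ (2\ri+o(1))\,m^{-1}.
\]
Since $\log(e^g|\zeta|)\sim-\tau\eta/2$, the sequence $x_n=e^{g(n-1)}y_n$ lies in $\ell^p$ for large $m$, so $x=A_+^{-1}e_1$. Finally,
\[
\|x\|_p\ \ge\ |y_2|\,\big(1-(e^g|\zeta|)^p\big)^{-1/p}\ \sim\ \frac m2\Big(\frac2{p\tau\eta}\Big)^{1/p}.\qedhere
\]
\end{proof}

\subsection{All bi-infinite matrices}\label{sec:bi}

Fix an even integer $r\ge4$ and put $\kappa_r:=1+r/(r+2)$. Given $A\in M$, let $P$ be the coordinate projection onto the sites within distance $r$ of a barrier. We estimate $A^{-1}P$ and $A^{-1}(I-P)$ on $\ell^1$ and $\ell^2$, and then interpolate.

\begin{lemma}\label{lem:spread}
Let $A\in M$ and $y=(H-\ri\eta)^{-1}e_0\in\ell^2(\Z)$, and suppose $|y_0|\ge m^{3/2}$. Then
\[
\sum_{|n|\le r}|y_n|^2\ \ge\ (\kappa_r-o(1))\,|y_0|^2 .
\]
If $[-r,r]$ contains no barrier, the same holds with $r+1$ in place of $\kappa_r$.
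\end{lemma}
\begin{proof}
Divide $y$ by $y_0$. By compactness, it suffices to consider a sequence $m\to\infty$ along which the positions of the barriers in $[-r,r]$ are fixed and $y_n\to\xi_n\in\C$ for $|n|\le r$, and to bound $\Lambda:=\sum_{|n|\le r}|\xi_n|^2$ from below. We have $\xi_0=1$ and
\begin{equation}\label{eq:approx}
y_{n-1}+h_ny_n+y_{n+1}\ =\ o(m^{-1}),\qquad |n|<r .
\end{equation}
At a free site this gives $\xi_{n+1}=-\xi_{n-1}$. At a barrier it gives $\xi_n=0$ and $my_n\to-\xi_{n-1}-\xi_{n+1}$. If there is no barrier, then $|\xi_n|=1$ for all even $n$, and $\Lambda\ge r+1$.

For the general bound we may assume $\Lambda<2$, so that $|\xi_n|<1$ for $n\ne0$. Then $0$ is free and $\pm1$ are barriers. Multiplying \eqref{eq:approx} at $n=0$ by $m$ gives $\xi_2+\xi_{-2}=-1$. Write $\xi_2=-s$ and $\xi_{-2}=s-1$. From $|s-1|<1$ we get ${\rm Re}\,s>0$.

If the sites $3,5,\dots,r-1$ are all free, then $|\xi_2|=|\xi_4|=\dots=|\xi_r|=|s|$, and
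\[
\Lambda\ \ge\ 1+\tfrac r2|s|^2+|1-s|^2\ \ge\ \kappa_r .
\]
Otherwise let $2k+1$ be the first barrier among them. For $1\le l\le k$ we have $\xi_{2l}=(-1)^ls\ne0$, so the site $2l$ is free. Starting from $my_1\to s-1$ and using \eqref{eq:approx} at these sites, we find $(-1)^lmy_{2l+1}\to s-1-ls$. The equation at the barrier $2k+1$ now gives
\[
\xi_{2k+2}\ =\ (-1)^k\big(1+(k-2)s\big).
\]
For $k\ge2$ this has modulus at least $1$, which is excluded. So $k=1$, and $|\xi_2|^2+|\xi_4|^2=|s|^2+|1-s|^2\ge\frac12$.

The same alternative holds on the left: either $\Lambda\ge\kappa_r$, or $|\xi_{-2}|^2+|\xi_{-4}|^2\ge\frac12$. As $\Lambda<2$, the second possibility cannot occur on both sides.
\end{proof}

\begin{lemma}\label{lem:l1}
For all $A\in M$,
\[
\|A^{-1}\|_1\le\Big(\frac{1+\tau}{\tau\sqrt{\kappa_r}}+o(1)\Big)m^3,\qquad
\|A^{-1}(I-P)\|_1\le\Big(\frac{1+\tau}{\tau\sqrt{r+1}}+o(1)\Big)m^3 .
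\]
\end{lemma}
\begin{proof}
We estimate one column, which after a translation is column $0$. Let $\kappa=r+1$ if $[-r,r]$ contains no barrier, and $\kappa=\kappa_r$ otherwise. Let $y=(H-\ri\eta)^{-1}e_0$ and $Q:=\sum_{|n|>r}|y_n|^2$. Since $\eta\|y\|_2^2=\im y_0\le|y_0|$, we have $Q\le m^{7/2}$ if $|y_0|<m^{3/2}$. Otherwise Lemma \ref{lem:spread} gives $Q\le m^2|y_0|-(\kappa-o(1))|y_0|^2$. Maximising over $|y_0|$, we get in both cases
\begin{equation}\label{eq:Q}
\sqrt Q\ \le\ \big(\tfrac12\kappa^{-1/2}+o(1)\big)\,m^2 .
\end{equation}

Put $Q_n:=\sum_{k>n}|y_k|^2$. Summing \eqref{eq:current} gives $I_n(y)=\eta Q_n$ for $n\ge0$, and so
\[
Q_n-Q_{n+2}\ =\ |y_{n+1}|^2+|y_{n+2}|^2\ \ge\ 2I_{n+1}(y)\ \ge\ 2\eta Q_{n+2}.
\]
Thus $s_k:=\sqrt{Q_{r+2k}}$ satisfies $s_{k+1}\le\varrho s_k$ with $\varrho:=(1+2\eta)^{-1/2}$. It follows that
\[
|y_{r+2k+1}|+|y_{r+2k+2}|\ \le\ \sqrt{2(s_k^2-s_{k+1}^2)}\ \le\ \sqrt{\frac{2(1+\varrho)}{1-\varrho}}\ (s_k-s_{k+1}),
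\]
and the last square root is $(2+o(1))m$. Since $1-\varrho e^{2g}\sim\tau\eta$ and $s_k\le\varrho^ks_0$, summation by parts gives
\[
\sum_{k\ge0}e^{2gk}(s_k-s_{k+1})\ =\ s_0+(1-e^{-2g})\sum_{k\ge1}e^{2gk}s_k\ \le\ \frac{1-\varrho}{1-\varrho e^{2g}}\,s_0\ =\ (\tau^{-1}+o(1))\,s_0 .
\]
Hence $\sum_{n>r}e^{gn}|y_n|\le(2\tau^{-1}+o(1))\,m\sqrt Q$. On the left the weights $e^{gn}$ are at most $1$, and the same argument without weights gives $\sum_{n<-r}e^{gn}|y_n|\le(2+o(1))\,m\sqrt Q$. The terms with $|n|\le r$ contribute $O(\|y\|_2)=O(m^2)$.

So $(e^{gn}y_n)$ is summable and equals $A^{-1}e_0$. By \eqref{eq:Q}, its $\ell^1$-norm is at most $\big((1+\tau^{-1})\kappa^{-1/2}+o(1)\big)m^3$.
\end{proof}

\begin{lemma}\label{lem:l2}
For all $A\in M$,
$\ \|A^{-1}P\|_2\le\Big(\dfrac1{2\sqrt{\tau(1-\tau)}}+o(1)\Big)m^2$.
\end{lemma}
\begin{proof}
Let $Ax=f=Pf$ with $\|x\|_2=1$. As $2\sqrt{\tau(1-\tau)}\le1$, we may assume $\|f\|_2\le\eta$. Then $\|Hx\|_2=O(\eta)$, because $\|A-H\|_2=O(\eta)$. By \eqref{eq:current},
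\[
\sum_n|I_{n-1}(x)-I_n(x)|\ =\ O(\eta).
\]
At a barrier $b$ we have $mx_b=(Hx)_b-x_{b-1}-x_{b+1}$. So the restriction of $x$ to the barriers has norm $O(m^{-1})$, and $\sum_b|I_b(x)|=O(m^{-1})$.

Together, these two estimates show that the sum of $|I_n(x)|$ over all $n$ within distance $r+1$ of a barrier is $O(m^{-1})$. For every other $n$, both $n$ and $n+1$ are further than $r$ from all barriers. Therefore $\sum_nI_n(x)\le\|(I-P)x\|_2^2+o(1)$, and \eqref{eq:diss} gives
\[
\|f\|_2\|Px\|_2\ \ge\ \eta\big(\tau-o(1)+(1-\tau)\|Px\|_2^2\big).
\]
For large $m$ this forces $Px\ne0$. The inequality of the arithmetic and geometric means now yields $\|f\|_2\ge2\eta\sqrt{(\tau-o(1))(1-\tau)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unfav}]
Put $\theta:=2/p-1\in(0,1]$. By the Riesz--Thorin theorem, $\|X\|_p\le\|X\|_2^{1-\theta}\|X\|_1^\theta$. We apply this to $A^{-1}P$, using Lemmas \ref{lem:l1} and \ref{lem:l2}, and to $A^{-1}(I-P)$, using Lemma \ref{lem:l1} and \eqref{eq:N2}. Since $2(1-\theta)+3\theta=1+2/p$, we obtain
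\[
\limsup_{m\to\infty}\frac{\cN_p}{m^{1+2/p}}\ \le\
\big(2\sqrt{\tau(1-\tau)}\big)^{\theta-1}\Big(\frac{1+\tau}{\tau\sqrt{\kappa_r}}\Big)^\theta
+\ \tau^{\theta-1}\Big(\frac{1+\tau}{\tau\sqrt{r+1}}\Big)^\theta .
\]
The left-hand side does not depend on $r$. Letting $r\to\infty$, so that $\kappa_r\to2$, gives
\begin{equation}\label{eq:upper}
\limsup_{m\to\infty}\frac{\cN_p}{m^{1+2/p}}\ \le\ 2^{1/p-3/2}\,\tau^{-1/p}\,(1+\tau)^\theta(1-\tau)^{(\theta-1)/2}.
\end{equation}
With Lemma \ref{lem:lower} we conclude that
\[
\liminf_{m\to\infty}\frac{\cN_{+,p}}{\cN_p}\ \ge\ \sqrt2\,p^{-1/p}\,(1+\tau)^{-\theta}(1-\tau)^{(1-\theta)/2}.
\]
This exceeds $c$ if $\tau$ is small. For such $\tau$, every sufficiently large $m$ will do.
\end{proof}

\section{Finite Sections and Pseudospectra}\label{sec:pseudo}

For $\eps>0$, let $\spec_\eps^pJ$ be the set of $\lambda\in\C$ for which $J-\lambda I$ is not invertible or $\|(J-\lambda I)^{-1}\|_p>\eps^{-1}$. Let $E_\cap$ be the set of points lying inside all the ellipses $\{ut+v+wt^{-1}:|t|=1\}$ with $u\in U$, $v\in V$, $w\in W$. By \cite[Theorem 2.7]{CWL},
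\begin{equation}\label{eq:gap}
\spec\,A_+\ =\ \spec\,A\ \cup\ E_\cap\qquad\text{for } A\in\PE,\ A_+\in\PE_+ .
\end{equation}

\begin{corollary}\label{cor:pseudo}
Let $U,V,W$ be arbitrary nonempty compact sets, $A\in\PE$, $p\in[1,\infty]$ and $\eps>0$. Then $\spec_\eps^pJ\subset\spec_{4\eps}^pA\cup E_\cap$ for all $J\in M_+\cup M_\fin$. For $A_+\in\PE_+$,
\[
\spec_\eps^pA\ \cup\ E_\cap\ \subset\ \spec_\eps^pA_+\ \subset\ \spec_{4\eps}^pA\ \cup\ E_\cap .
\]
If $w^*\le u_*$ or $u^*\le w_*$, then $4\eps$ can be replaced by $2\eps$.
\end{corollary}
\begin{proof}
Points of the set \eqref{eq:gap} belong to the right-hand side of each inclusion. For any other $\lambda$, the triple $(U,V-\lambda,W)$ is admissible, and Theorem \ref{thm:main} and \eqref{eq:known1} apply to it.
\end{proof}

Let $A_n$ be the upper left $n\times n$ block of $A_+$. For $p=2$ and an admissible triple, $\|A_n^{-1}\|_2$ converges to a limit that is the same for all $A_+\in\PE_+$, and the pseudospectra of $A_n$ converge too \cite[Propositions 4.11 and 4.16]{CWL}. Our last theorem shows that this fails for every other exponent.

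\begin{theorem}\label{thm:sample}
Let $p\in[1,\infty]\setminus\{2\}$ and $1<c<c_p$. The triple in Theorem \ref{thm:unfav} can be chosen so that the following also hold.

{\bf a)} There are $A_+,B_+\in\PE_+$ with $\|A_+^{-1}\|_p>c\,\|B_+^{-1}\|_p$. If the diagonal of $A_+$ is i.i.d.\ with support $V$, then $\|A_+^{-1}\|_p$ is not almost surely constant.

{\bf b)} For every $A_+\in\PE_+$,
\[
\limsup_{n\to\infty}\|A_n^{-1}\|_q\ >\ c\ \liminf_{n\to\infty}\|A_n^{-1}\|_q .
\]

{\bf c)} There is an $\eps>0$ such that, for every $A_+\in\PE_+$, the sets $\spec_\eps^qA_n$ do not converge in the Hausdorff distance.
\end{theorem}
\begin{proof}
By transposition we may assume $p<2$. Take $c'\in(c,c_p)$. By the proof of Theorem \ref{thm:unfav}, we can fix $\tau$ so that the triple \eqref{eq:triple} satisfies $\cN_{+,p}>c'\cN_p$ for all large $m$. Then $\cN_{+,q}=\cN_p$ by \eqref{eq:known2}, and $\cN_p=O(m^3)$ by \eqref{eq:upper}.

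We first show that four barriers screen a boundary. Let the sites $1,\dots,4$ of $B_+\in M_+$ be barriers, and let $F$ be its upper left $4\times4$ block. Then $\|F^{-1}\|_p=O(m^{-1})$ and $(F^{-1})_{14}=O(m^{-4})$. So the first four equations of $B_+x=f$ give
\[
|x_1|\ \le\ O(m^{-1})\|f\|_p+O(m^{-4})\|x\|_p .
\]
Extend $x$ by zero and $B_+$ to an element of $M$. This creates one new entry $e^{-g}x_1$ on the right-hand side, whence $\|x\|_p\le\cN_p(\|f\|_p+|x_1|)$. As $\cN_p=O(m^3)$, it follows that
\begin{equation}\label{eq:screen1}
\|B_+^{-1}\|_p\ \le\ (1+O(m^{-1}))\,\cN_p .
\end{equation}
If $n\ge5$ and the last four sites of $A_n$ are barriers, we argue in the same way at the right end, extending $A_n$ to $A_+$. This gives
\begin{equation}\label{eq:screen2}
\|A_n^{-1}\|_q\ \le\ (1+O(m^{-1}))\,\cN_{+,q}\ =\ (1+O(m^{-1}))\,\cN_p .
\end{equation}
Choose $d\in(1,c'/c)$, and fix $m$ so large that the factors in \eqref{eq:screen1} and \eqref{eq:screen2} are at most $d$.

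Next, since $\cN_{+,p}>c'\cN_p$ and $p<\infty$, there are $C_+\in M_+$ and a finitely supported $x$ with $\|x\|_p>c'\cN_p\|C_+x\|_p$. Hence there is a finite word $\mathbf v$ over $V$ such that $\|J^{-1}\|_p>c'\cN_p$ for every $J\in M_+\cup M_\fin$ whose diagonal begins with $\mathbf v$.

{\bf a)} Let $A_+\in\PE_+$ begin with $\mathbf v$ and $B_+\in\PE_+$ with four barriers. Then $\|A_+^{-1}\|_p>c'\cN_p$ and $\|B_+^{-1}\|_p\le d\,\cN_p$. In the i.i.d.\ case, both beginnings have positive probability.

{\bf b)} Every finite word occurs infinitely often on the diagonal of $A_+\in\PE_+$. By \eqref{eq:screen2}, $\|A_n^{-1}\|_q\le d\,\cN_p$ for infinitely many $n$. For infinitely many other $n$, the diagonal of $A_n$ ends with the reversal of $\mathbf v$. The reflection $J\in M_\fin$ of $A_n$ in its antidiagonal then begins with $\mathbf v$, and $\|A_n^{-1}\|_q=\|J^{-1}\|_p>c'\cN_p$.

{\bf c)} Put $\eps:=(c'\cN_p)^{-1}$ and $\delta:=(d\,\cN_p)^{-1}-\eps>0$. Along the second subsequence in b), $0\in\spec^q_\eps A_n$. Along the first, $\|(A_n-\lambda I)x\|_q\ge\eps\|x\|_q$ for all $x$ and all $|\lambda|\le\delta$, so $\spec_\eps^qA_n$ misses the disk $|\lambda|\le\delta$.
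\end{proof}

\begin{remark}[the optimal constants]
Let $C_p$ be the supremum of $\cN_{\fin,p}/\cN_p$ over all admissible triples. Then $C_p=C_q$, and $C_2=1$ by \cite{CWL}. We have shown that $1<c_p\le C_p\le4$ for $p\ne2$, and that $C_1\ge2$. We do not know whether $C_1=2$, nor whether $C_p\to1$ as $p\to2$.
\end{remark}

\end{document}
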